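\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\ball}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expert}{{\pi_{\mathrm{E}}}}
\newcommand{\piout}{{\pi^{\mathrm{out}}}}
\newcommand{\tauE}{{\tau_{\mathrm{E}}}}
\newcommand{\Qlin}{\mathcal{Q}_{\mathrm{lin}}}
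\newcommand{\SPOIL}{\texttt{SPOIL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Inverse Q-Learning Made Simple:\\ A Short Analysis of Offline Imitation in $Q^\pi$-Realizable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moulin, Neu and Viano proved that their offline imitation algorithm \SPOIL{} comes within $\eps$ of an arbitrary expert in a linear $Q^\pi$-realizable Markov decision process (MDP), using $\widetilde\cO(d/\eps^2)$ samples. We give a short, self-contained proof of this theorem for the same algorithm, tuning and assumptions. The proof tracks the log-likelihood of the demonstrations. This leaves only a one-sided estimation error, which involves one fixed critic per policy and is controlled by a single integral. No mirror descent theorem, net or uniform convergence over critics is needed. The same argument gives their $\cO(\eps^{-4})$ theorem for general function classes in a few more lines. It also shows that behavior cloning over softmax linear policies has the same guarantee as linear \SPOIL, however misspecified that policy class is.
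\end{abstract}

\section{Introduction}

Offline imitation learning asks for a policy that earns nearly as much reward as an expert, given only state-action pairs recorded from that expert. The learner sees no rewards and cannot act in the environment. Guarantees for behavior cloning usually require the expert to lie in or near a known policy class \citep{foster2024,rohatgi2025}.

\citet{moulin2025} removed this requirement. They assume that a known class $\cQ$ contains the action-value functions of the \emph{learner's} policies, and they propose an actor-critic method called \SPOIL. Their main theorem states that, when $\cQ$ is linear in $d$ features, $\widetilde\cO(d(1-\gamma)^{-2}\eps^{-2})$ samples suffice to compete with any expert. A second theorem treats general classes.

Their proof, the only one we know of, bounds the actor's regret under the expert's true distribution. The critic is computed from the sample, so the argument must pass from the population to the sample and then back. This calls for a two-sided deviation bound, uniform over all pairs of a policy and a critic, and establishing it takes up most of the proof.

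We avoid that bound, in three steps.
\begin{enumerate}
\item \emph{Analyze the optimization on the sample.} Up to a second-order term, each iteration raises the log-likelihood of the data in proportion to the advantage found by the critic. A log-likelihood is at most zero, so these advantages are small on average.
\item \emph{Estimate in one direction only.} It remains to show that a bad policy also looks bad on the sample. If a fixed policy is bad, one critic witnesses this, and that critic does not depend on the data. The other critics can be ignored.
\item \emph{Integrate over policies.} If the sample is misleading at the learned parameter, it is misleading on a small ball around that parameter. Integrating the bound for a fixed policy shows that this is unlikely.
\end{enumerate}
All three steps use the same calculus fact: the derivative of an exponentially tilted mean is a covariance. The tools are classical and are credited where they appear and in Appendix~\ref{app:related}. The contribution is this route to the theorem, which Table~\ref{tab:compare} compares with the original one.

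\begin{table}[t]
\centering\small
\caption{The two proofs of the linear theorem. Numbers in the middle column refer to \citet{moulin2025}. Both proofs start from the performance difference lemma.}
\label{tab:compare}
\medskip
\begin{tabular}{p{2.4cm}p{6.5cm}p{4.9cm}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Optimization & Population regret against a stationary version of the expert (Lemma 2) & The sample log-likelihood is at most zero (Lemma~\ref{lem:opt})\\
\midrule
Error to control & Two-sided, uniform over critics (Proposition 1) & One-sided, one critic per policy\\
\midrule
Dependence on the data & Covers of the policies, the critics and their product, a union bound (Lemmas 3, 5, 6), then conversion to an expectation & One integral (Lemma~\ref{lem:est}) and the ratio of the volumes of two balls\\
\midrule
Results quoted without proof & Hoeffding's inequality, mirror descent, the Lipschitz constant of softmax, the covering number of a ball (Lemmas 13--16) & None; Lemma~\ref{lem:tilt} is proved by differentiation\\
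\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\ball(R)=\{\theta\in\R^d:\|\theta\|\le R\}$. For a function class $\cQ$, $\cN_\alpha(\cQ)$ is the smallest size of an $\alpha$-cover of $\cQ$ in the supremum norm.

\section{Preliminaries}

The setting and the assumptions are those of \citet{moulin2025}.

\paragraph{Markov decision processes.} The MDP has a finite state space $\cX$, a set $\cA$ of $A\ge2$ actions, rewards $r(x,a)\in[0,1]$, a transition kernel $P$, a fixed initial distribution and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$, possibly history-dependent, generates a trajectory $(x_h,a_h)_{h\ge0}$. Its occupancy measure and normalized return are
\[
\mu^\pi(x,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb{P}^\pi[x_h=x,\ a_h=a],
\qquad
\rho^\pi=\E_{(x,a)\sim\mu^\pi}[r(x,a)].
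\]
For a stationary policy $\pi$, let $Q^\pi(x,a)=\E^\pi[\sum_{h\ge0}\gamma^hr(x_h,a_h)\mid x_0=x,a_0=a]$. For any function $Q$ on $\cX\times\cA$, write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. The dynamics enter only through the performance difference lemma \citep{howard1960,kakade2002}, whose telescoping proof is recalled in Appendix~\ref{app:pdl}.

\begin{lemma}\label{lem:pdl}
If $\pi$ is stationary and $\pi'$ is arbitrary, then
$\rho^{\pi'}-\rho^\pi=\E_{(x,a)\sim\mu^{\pi'}}[Q^\pi(x,a)-Q^\pi(x,\pi)]$.
\end{lemma}

\paragraph{Imitation learning.} The learner receives $\tauE\ge1$ independent samples $(X_i,A_i)$ from $\mu^\expert$, where the expert $\expert$ is an arbitrary policy. Given $\eps\in(0,1]$, it seeks $\piout$ with $\E[\rho^\expert-\rho^\piout]=\cO(\eps)$. Each function $f\colon\cX\times\cA\to\R$ defines a softmax policy
\[
\pi_f(a|x)=\frac{e^{f(x,a)}}{\sum_{b\in\cA}e^{f(x,b)}}.
\]
For a learning rate $\eta$ and a number of iterations $K$, let $\Pi_\cQ$ consist of the policies $\pi_f$ for which $f$ is $\eta$ times a sum of at most $K$ members of $\cQ$.\footnote{\citet{moulin2025} write exactly $K$ summands. This is the same class whenever $0\in\cQ$, and so always in the linear case. For general $\cQ$, their proof takes the iterates, which have fewer than $K$ summands, to belong to $\Pi_\cQ$. Our definition makes that convention explicit.}

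\begin{assumption}[Linear $Q^\pi$-realizability]\label{ass:lin}
The learner knows $B_\theta,B_\varphi>0$ and features $\varphi\colon\cX\times\cA\to\ball(B_\varphi)$. Write $Q_\theta(x,a)=\langle\varphi(x,a),\theta\rangle$ and $\Qlin=\{Q_\theta:\theta\in\ball(B_\theta)\}$. Every $Q\in\Qlin$ has $\|Q\|_\infty\le H$, and $Q^\pi\in\Qlin$ for every $\pi\in\Pi_{\Qlin}$.
\end{assumption}

\begin{assumption}[$Q^\pi$-realizability]\label{ass:gen}
The learner knows a class $\cQ\subset\R^{\cX\times\cA}$ such that every $Q\in\cQ$ has $\|Q\|_\infty\le H$, and $Q^\pi\in\cQ$ for every $\pi\in\Pi_\cQ$.
\end{assumption}

Assumption~\ref{ass:lin} is the case $\cQ=\Qlin$ of Assumption~\ref{ass:gen}, which is in force from now on.

\section{\SPOIL{} as likelihood ascent}

The advantage of the expert over a policy $\pi$ according to a critic $Q$, and its empirical version, are
\[
\cL(\pi;Q)=\E_{(x,a)\sim\mu^\expert}[Q(x,a)-Q(x,\pi)],
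\qquad
\hL(\pi;Q)=\frac1\tauE\sum_{i=1}^{\tauE}\bigl(Q(X_i,A_i)-Q(X_i,\pi)\bigr).
\]
\SPOIL{} starts from $f_1=0$ and, for $k=1,\dots,K$, sets
\begin{equation}\label{eq:spoil}
Q_k\in\argmax_{Q\in\cQ}\hL(\pi_{f_k};Q),\qquad f_{k+1}=f_k+\eta Q_k,
\end{equation}
with ties broken arbitrarily. It returns $\piout=\pi_{f_I}$ for an independent uniform index $I\in\{1,\dots,K\}$. This is Algorithm~2 of \citet{moulin2025}, and their Algorithm~1 when $\cQ=\Qlin$. We use their tuning throughout, with $K$ rounded up to an integer:
\[
K=\left\lceil\frac{2H^2\log A}{\eps^2}\right\rceil,\qquad \eta=\frac1H\sqrt{\frac{2\log A}{K}}.
\]
Set $T=2\log(A)/\eps$. The inequalities $K-1\le 2H^2\log(A)/\eps^2\le K$ give
\begin{equation}\label{eq:tuning}
\eta H^2\le\eps,\qquad \eta(K-1)\le T\le\eta K.
\end{equation}

We maximize over critics \emph{before} comparing the sample with the population. Define the gaps
\[
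G(f)=\sup_{Q\in\cQ}\cL(\pi_f;Q),\qquad \hG(f)=\sup_{Q\in\cQ}\hL(\pi_f;Q).
\]

\begin{proposition}\label{prop:decomp}
The policy returned by \SPOIL{} obeys
\[
\E\bigl[\rho^\expert-\rho^\piout\bigr]\le\frac1K\sum_{k=1}^K\E\bigl[\hG(f_k)\bigr]+\frac1K\sum_{k=1}^K\E\bigl[G(f_k)-\hG(f_k)\bigr].
\]
\end{proposition}
\begin{proof}
The policy $\pi=\pi_{f_k}$ lies in $\Pi_\cQ$, so $Q^\pi\in\cQ$. By Lemma~\ref{lem:pdl}, $\rho^\expert-\rho^\pi=\cL(\pi;Q^\pi)\le G(f_k)$. Average over $k$ and take expectations.
\end{proof}

We will bound the first sum using the log-likelihood of the demonstrations,
\[
\hl(f)=\frac1\tauE\sum_{i=1}^{\tauE}\log\pi_f(A_i|X_i).
\]
Its derivative at $f$ in the direction $Q$ is exactly $\hL(\pi_f;Q)$. Thus \eqref{eq:spoil} is steepest ascent on $\hl$ among the directions in $\cQ$. In the linear case it is normalized gradient ascent.

\subsection{Guarantee for linear function approximation}

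\begin{theorem}\label{thm:lin}
Let Assumption~\ref{ass:lin} hold and put $M=\min\{H,B_\theta B_\varphi\}$. For every expert, \SPOIL{} satisfies
\begin{equation}\label{eq:lin}
\E\bigl[\rho^\expert-\rho^\piout\bigr]\le3\eps+M\sqrt{\frac{8d}{\tauE}\log\Bigl(1+\frac{2M^2\log A}{\eps^2}\Bigr)}.
\end{equation}
Moreover, $\E[\rho^\expert-\rho^\piout]\le4\eps$ whenever
\begin{equation}\label{eq:linsamples}
\tauE\ge\frac{16\,d}{(1-\gamma)^2\eps^2}\log\frac{B_\theta B_\varphi A}{\eps}.
\end{equation}
\end{theorem}

This implies Theorem~1 of \citet{moulin2025}, whose sample size has the form \eqref{eq:linsamples} with an unspecified constant and an extra factor $1/(1-\gamma)$ inside the logarithm.

\subsection{Guarantee for general function approximation}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:gen} hold and put $\alpha=(1-\gamma)\eps^2/(2\log A)$. For every expert, \SPOIL{} satisfies $\E[\rho^\expert-\rho^\piout]\le4\eps$ whenever
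\[
\tauE\ge\frac{16\log A}{(1-\gamma)^4\eps^4}\log\cN_\alpha(\cQ).
\]
\end{theorem}

Theorem~2 of \citet{moulin2025} has $\log(H\cN_{\eps'}(\cQ)/\eps)$ in place of $\log\cN_\alpha(\cQ)$, where $\eps'=(8\sqrt2K^{3/2}A\log A)^{-1}$. Since $\eps'\le1/K\le\alpha$, it follows from Theorem~\ref{thm:gen}.

\section{Analysis}

We bound the two sums in Proposition~\ref{prop:decomp} in turn. Both bounds rest on the next lemma. Its second part is a form of Hoeffding's lemma \citep{hoeffding1963}, and the argument is the usual one \citep[Section~2.3]{boucheron2013}.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $p$ be a distribution on a finite set, let $g$ and $q$ be real functions on that set, and let $p_t\propto p\,e^{tg}$ for $t\ge0$. Then
\[
\textup{(a)}\quad\bigl|\E_{p_t}[q]-\E_p[q]\bigr|\le t\|g\|_\infty\|q\|_\infty,
\qquad\qquad
\textup{(b)}\quad\log\E_p[e^g]\le\E_p[g]+\tfrac12\|g\|_\infty^2.
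\]
\end{lemma}
\begin{proof}
The derivative in $t$ of $\E_{p_t}[q]=\E_p[qe^{tg}]/\E_p[e^{tg}]$ is $\operatorname{Cov}_{p_t}(g,q)$. By Cauchy--Schwarz, its absolute value is at most $\|g\|_\infty\|q\|_\infty$, which gives (a). For (b), write $\log\E_p[e^g]=\int_0^1\E_{p_t}[g]\,dt$ and apply (a) with $q=g$.
\end{proof}

The first sum is handled by the classical exponential-weights calculation \citep[Chapter~2]{cesabianchi2006}, with the observed action as the comparator.

\begin{lemma}[Optimization]\label{lem:opt}
For every dataset, $\frac1K\sum_{k=1}^K\hG(f_k)\le\eps$.
\end{lemma}
\begin{proof}
For every $(x,a)$, Lemma~\ref{lem:tilt}(b) gives
\[
\log\frac{\pi_{f_{k+1}}(a|x)}{\pi_{f_k}(a|x)}
=\eta Q_k(x,a)-\log\sum_b\pi_{f_k}(b|x)e^{\eta Q_k(x,b)}
\ge\eta\bigl(Q_k(x,a)-Q_k(x,\pi_{f_k})\bigr)-\frac{\eta^2H^2}{2}.
\]
Averaging over the data and using the choice of $Q_k$, we get $\hl(f_{k+1})-\hl(f_k)\ge\eta\hG(f_k)-\eta^2H^2/2$. Now sum over $k$. Since $\hl(f_1)=-\log A$ and $\hl(f_{K+1})\le0$,
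\[
\frac1K\sum_{k=1}^K\hG(f_k)\le\frac{\log A}{\eta K}+\frac{\eta H^2}{2}.
\]
By \eqref{eq:tuning}, each term on the right is at most $\eps/2$.
\end{proof}

For the second sum we integrate an exponential moment against a fixed measure, as in PAC-Bayesian analysis \citep{mcallester1999,catoni2007}.

\begin{lemma}[One-sided estimation]\label{lem:est}
Let $M>0$ satisfy $\|Q\|_\infty\le M$ for all $Q\in\cQ$. Fix a probability measure $m$ on $\R^{\cX\times\cA}$ and a number $D\ge0$, neither depending on the data. Let $f$ be a data-dependent function that always satisfies
\begin{equation}\label{eq:mass}
m\bigl(\{u:\|u-f\|_\infty\le\eps/M\}\bigr)\ge e^{-D}.
\end{equation}
Then $\E[G(f)-\hG(f)]\le2\eps+M\sqrt{8D/\tauE}$.
\end{lemma}
\begin{proof}
Write $Z=G-\hG$ and let $\lambda>0$.

\emph{A fixed policy needs one critic.} Fix $u$, and choose $Q$ attaining the supremum $G(u)$ in the closure of $\cQ$. The closure is compact, and passing to it changes neither $G$ nor $\hG$. This $Q$ does not depend on the data. The variables $W_i=Q(X_i,A_i)-Q(X_i,\pi_u)$ are therefore i.i.d., with mean $G(u)$ and $|W_i|\le2M$. Their average is at most $\hG(u)$. By independence and Lemma~\ref{lem:tilt}(b) with $p=\mu^\expert$,
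\begin{equation}\label{eq:mgf}
\E\bigl[e^{\lambda Z(u)}\bigr]\le e^{\lambda G(u)}\Bigl(\E\bigl[e^{-\lambda W_1/\tauE}\bigr]\Bigr)^{\tauE}\le e^{2\lambda^2M^2/\tauE}.
\end{equation}

\emph{Nearby policies have nearby gaps.} Suppose $\|u-f\|_\infty\le\eps/M$. Since $\pi_u(\cdot|x)\propto\pi_f(\cdot|x)e^{(u-f)(x,\cdot)}$, Lemma~\ref{lem:tilt}(a) gives $|Q(x,\pi_u)-Q(x,\pi_f)|\le\eps$ for all $x$ and all $Q\in\cQ$. So $G$ and $\hG$ each change by at most $\eps$ between $f$ and $u$, and $Z(u)\ge Z(f)-2\eps$.

\emph{Integrate.} By the last inequality and \eqref{eq:mass},
\[
e^{\lambda(Z(f)-2\eps)-D}\le\int e^{\lambda Z(u)}\,m(du).
\]
Take expectations, using Jensen's inequality on the left and \eqref{eq:mgf} under the integral. This yields
\[
\E[Z(f)]\le2\eps+\frac D\lambda+\frac{2\lambda M^2}{\tauE},
\]
and the infimum over $\lambda>0$ is the claimed bound.
\end{proof}

Suppose that for each $k\le K$ the iterate $f_k$ satisfies \eqref{eq:mass}, with a common $D$ and a measure that may depend on $k$. Then Proposition~\ref{prop:decomp} and Lemmas~\ref{lem:opt} and~\ref{lem:est} give
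\begin{equation}\label{eq:master}
\E\bigl[\rho^\expert-\rho^\piout\bigr]\le3\eps+M\sqrt{8D/\tauE}.
\end{equation}
It only remains to choose the measure.

\subsection{Linear function approximation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Every $Q\in\Qlin$ has $\|Q\|_\infty\le M$. By \eqref{eq:tuning}, $f_k=Q_w$ for some $w\in\ball(TB_\theta)$. Put $c=\eps/M^2$, and let $m$ be the law of $Q_v$ for $v$ uniform on $\ball((T+c)B_\theta)$. This ball contains the ball of radius $cB_\theta$ around $w$, which takes up a fraction $(1+T/c)^{-d}$ of its volume. For $v$ in the smaller ball we have $Q_v-Q_w\in c\,\Qlin$, so $\|Q_v-f_k\|_\infty\le cM=\eps/M$. Thus \eqref{eq:mass} holds with
\[
D=d\log(1+T/c)=d\log\bigl(1+2M^2\log(A)/\eps^2\bigr),
\]
and \eqref{eq:master} becomes \eqref{eq:lin}.

For the second claim, if $M\le\eps$, then every iterate has suboptimality at most $G(f_k)\le2M\le2\eps$. If $M>\eps$, then $1+2\log A\le A^2$ gives $D\le2d\log(MA/\eps)$. Under \eqref{eq:linsamples}, the last term of \eqref{eq:master} is then at most $\eps$.
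\end{proof}

\subsection{General function approximation}

Here we round each summand of $f_k$ to a cover of $\cQ$, as \citet{moulin2025} do.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Take $M=H$ and fix an $\alpha$-cover of $\cQ$ of size $N=\cN_\alpha(\cQ)$. For a given $k\le K$, let $m$ be the law of $\eta\sum_{j<k}U_j$, where the $U_j$ are independent and uniform on the cover. Whatever $Q_1,\dots,Q_{k-1}$ are, with probability at least $N^{-(k-1)}$ each $U_j$ is within $\alpha$ of $Q_j$. On that event, \eqref{eq:tuning} gives
\[
\Bigl\|\eta\sum_{j<k}U_j-f_k\Bigr\|_\infty\le T\alpha=\eps/H.
\]
So \eqref{eq:mass} holds with $D=(K-1)\log N\le2H^2\eps^{-2}\log A\,\log N$. The stated sample size makes the last term of \eqref{eq:master} at most $\eps$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:est} does not restrict the size of the critic class. Both proofs use that size only to limit where the actor can go. The two-sided error $\sup_{Q\in\cQ}|\cL(\pi;Q)-\hL(\pi;Q)|$ of the original proof admits no such bound, even for a fixed policy. For example, let $\pi=\expert$ be uniform on two actions, and let $\cQ$ consist of all functions bounded by $1$. Then $\cL(\pi;\cdot)=0$, while $\sup_Q\hL(\pi;Q)=1$ whenever the sampled states are distinct.
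\end{remark}

\section{Conclusions}

The guarantees for \SPOIL{} follow from two facts: the likelihood of the data cannot keep rising, and a bad policy is exposed by a single fixed critic. The appendices derive the results for convex and finite classes and a guarantee for behavior cloning from the same lemmas. Two questions are not settled by this argument.

\paragraph{The rate for general classes.} Theorem~\ref{thm:gen} uses a coarser cover than the original, but it keeps the rate $\eps^{-4}$ because the measure $m$ pays for $K-1$ separate critics. We do not know whether this cost is necessary for \SPOIL.

\paragraph{The logarithm in the linear case.} The logarithm in \eqref{eq:lin} comes entirely from the volume ratio. The measure in Lemma~\ref{lem:est} may depend on the MDP and the expert, so a better choice might reduce it.

\begin{thebibliography}{99}

\bibitem[Alquier(2021)]{alquier2021}
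P.~Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In \emph{NeurIPS}, 2024.

\bibitem[Hoeffding(1963)]{hoeffding1963}
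W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Howard(1960)]{howard1960}
R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem[Joshi et~al.(2025)]{joshi2025}
N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Kim et~al.(2019)]{kim2019}
M.~P. Kim, A.~Ghorbani, and J.~Zou. Multiaccuracy: Black-box post-processing for fairness in classification. In \emph{AIES}, 2019. arXiv:1805.12317.

\bibitem[McAllester(1999)]{mcallester1999}
D.~A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37:355--363, 1999.

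\bibitem[Moulin et~al.(2025)]{moulin2025}
A.~Moulin, G.~Neu, and L.~Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. In \emph{NeurIPS}, 2025. arXiv:2505.19946.

\bibitem[Nachum and Yang(2021)]{nachum2021}
O.~Nachum and M.~Yang. Provable representation learning for imitation with contrastive Fourier features. In \emph{NeurIPS}, 2021. arXiv:2105.12272.

\bibitem[Rohatgi et~al.(2025)]{rohatgi2025}
D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. In \emph{COLT}, 2025.

\bibitem[Swamy et~al.(2021)]{swamy2021}
G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. In \emph{ICML}, 2021.

\bibitem[Viano et~al.(2026)]{viano2026}
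L.~Viano, A.~Moulin, A.~Huang, V.~Cevher, P.~Amortila, and D.~J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

\end{thebibliography}

\appendix

\section{Additional related works}\label{app:related}

The closest work is \citet{moulin2025}. The algorithm, the assumptions, the two theorems up to constants and logarithmic terms, and the starting inequality $\rho^\expert-\rho^{\pi_f}\le G(f)$ are taken from it. The objective $\cL$ appears earlier in \citet{swamy2021}. Among later works, \citet{joshi2025} study contextual bandits with a known reward class, and \citet{viano2026} give an interactive algorithm that needs only the expert's value function to be realizable. Their main guarantees concern other algorithms and settings.

The link with the likelihood has two precedents. \citet[Theorem~3]{nachum2021} bound the suboptimality of a log-linear policy by the gradient of its population log loss, for approximately linear rewards and transitions and without expert realizability. \citet{kim2019} use cross-entropy as a potential for a multiplicative update driven by an auditor, which plays the role of the critic in Lemma~\ref{lem:opt}.

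Lemma~\ref{lem:est} combines two familiar ideas. Rejecting a candidate with a test function that does not depend on the data is the principle behind Scheff\'e tests \citep{devroye2001}. Using a uniform measure on a ball and restricting it to a small ball is standard in PAC-Bayesian bounds for Lipschitz losses \citep[Section~4.3]{alquier2021}. The same volume ratio underlies the usual covering bound for a ball. Here it is used directly, without building a cover.

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:pdl} (performance difference lemma)}\label{app:pdl}

Write $V(x)=Q^\pi(x,\pi)$, so that $Q^\pi(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)V(x')$. Under any policy $\pi'$, the law of $x_{h+1}$ given the past is $P(\cdot|x_h,a_h)$. Hence
\begin{align*}
\E_{(x,a)\sim\mu^{\pi'}}[Q^\pi(x,a)-V(x)]
&=(1-\gamma)\sum_{h\ge0}\gamma^h\,\E^{\pi'}\bigl[r(x_h,a_h)+\gamma V(x_{h+1})-V(x_h)\bigr]\\
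&=\rho^{\pi'}-(1-\gamma)\E[V(x_0)]=\rho^{\pi'}-\rho^\pi,
\end{align*}
where the sum telescopes because $V$ is bounded. \qed

\subsection{Convex and finite classes}

\citet{moulin2025} obtain the rate $\widetilde\cO(\eps^{-2})$ in terms of the convex hull of $\cQ$ (their Theorem~3 and Corollary~1) and for finite $\cQ$ (their Theorem~4). Their descriptions of the iterates can be inserted directly into \eqref{eq:master}.

\begin{corollary}
Let Assumption~\ref{ass:gen} hold and let $\alpha$ be as in Theorem~\ref{thm:gen}. Take $D=\log\cN_\alpha(\operatorname{conv}\cQ)$ or, if $\cQ$ is finite, $D=|\cQ|\log K$. Then \SPOIL{} satisfies $\E[\rho^\expert-\rho^\piout]\le4\eps$ whenever $\tauE\ge8H^2D/\eps^2$.
\end{corollary}
\begin{proof}
We check \eqref{eq:mass} with $M=H$. In the first case, $f_k\in\eta(k-1)\operatorname{conv}\cQ$. Let $m$ be the law of $\eta(k-1)U$, with $U$ uniform on a smallest $\alpha$-cover of $\operatorname{conv}\cQ$. At least one value of $U$ puts this function within $T\alpha=\eps/H$ of $f_k$.

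In the second case, $f_k$ is determined by how many times each member of $\cQ$ has been chosen, and each count lies in $\{0,\dots,K-1\}$. Let $m$ be uniform on the resulting set of at most $K^{|\cQ|}$ functions.
\end{proof}

\section{A guarantee for misspecified behavior cloning}

\citet[Appendix~D]{moulin2025} note that every softmax linear policy can be far from the expert in Hellinger distance. They ask whether an analysis of behavior cloning can nevertheless exploit the structure of the MDP. Lemma~\ref{lem:est} gives a positive answer, because it does not depend on how $f$ is computed. The result is a finite-sample counterpart, under Assumption~\ref{ass:lin}, of the bound of \citet{nachum2021}.

\begin{corollary}
Let Assumption~\ref{ass:lin} hold, and let $f$ maximize $\hl$ over $T\Qlin=\{Q_w:\|w\|\le TB_\theta\}$. Then both conclusions of Theorem~\ref{thm:lin} hold for $\piout=\pi_f$.
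\end{corollary}
\begin{proof}
For $Q\in\Qlin$, the segment from $f$ to $TQ$ is feasible. The derivative of $\hl$ at $f$ in the direction $TQ-f$ is therefore at most zero, that is, $T\hL(\pi_f;Q)\le\hL(\pi_f;f)$. Since an entropy on $\cA$ is at most $\log A$, every $(x,a)$ satisfies
\[
f(x,a)-f(x,\pi_f)=\log\pi_f(a|x)-\sum_b\pi_f(b|x)\log\pi_f(b|x)\le\log A.
\]
Hence $\hG(f)\le\log(A)/T=\eps/2$.

As $T\le\eta K$, we have $\pi_f\in\Pi_{\Qlin}$, so Lemma~\ref{lem:pdl} gives $\rho^\expert-\rho^{\pi_f}\le G(f)$. The proof of Theorem~\ref{thm:lin} verifies \eqref{eq:mass} for every member of $T\Qlin$. Lemma~\ref{lem:est} therefore gives \eqref{eq:lin}, and the second conclusion follows as in that proof.
\end{proof}

\end{document}
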